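\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{setting}[definition]{Setting}
\newtheorem{assumptions}[definition]{Assumptions}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ol}{\overline}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\mad}{\operatorname{mad}}

\title{Is Clipping in Variational Monte Carlo Safe?\\[0.2em]
\large Repelling Ground States and a Sharp Error Floor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural-network variational Monte Carlo (VMC) commonly clips local energies at a fixed multiple $\alpha$ of their spread in the batch. Grohs and Nobile recently proved convergence of a clipped method, PS-Clip-VMC, whose thresholds grow with the sample index, but ran their experiments with the batch-adaptive rule. We show that their guarantee does not extend to that rule, even if the exact ground state is the only critical point of the energy. For the hydrogen atom, the ansatz $e^{-r}+te^{-19r}$, and their multipliers and batch size, the iterates almost surely move away from the ground state. The instability is not specific to this rule. Every nonlinear continuous rule that is symmetric in the samples, centered, invariant under shifts and homogeneous of degree one produces arbitrarily large energy errors, for every molecule, on a suitable Jastrow family. Finally, under the $p$-th moment assumptions of Grohs and Nobile, we prove that the worst-case residual gradient of the batch-adaptive rule has the exact order $\alpha^{-(p-1)/p}$, however large the batch.
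\end{abstract}

\section{Introduction}
\subsection{Motivation}
Variational Monte Carlo approximates the ground-state energy $E_0$ of a Hamiltonian $\mathcal H$ by minimizing $L(\theta)=\langle\mathcal H\psi_\theta,\psi_\theta\rangle/\|\psi_\theta\|_{L^2}^2$ over a family of real wave functions. If $X$ has density proportional to $\psi_\theta^2$, then the \emph{local energy} $E=(\mathcal H\psi_\theta/\psi_\theta)(X)$ and the \emph{score} $W=(\nabla_\theta\psi_\theta/\psi_\theta)(X)$ satisfy
\begin{equation}\label{eq:rep}
 L(\theta)=\E[E],\qquad \nabla L(\theta)=2\operatorname{Cov}(E,W).
\end{equation}
Grohs and Nobile \cite{GN} proved that $EW$ is generically heavy-tailed for Slater--Jastrow wave functions. They also proved that, if its $p$-th moment is bounded for some $p\in(1,2]$, clipping at deterministic thresholds that grow with the sample index reduces the gradient norm to $O(n^{-(p-1)/p})$, where $n$ is the batch size.

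Implementations clip differently. The local energies are confined to a window around the batch mean or median, whose half-width is a fixed multiple $\alpha$ of the mean absolute deviation \cite{Pfau,Hermann,Glehn}. The experiments in \cite[Section 5]{GN} use such a window, together with an analogous threshold with multiplier $\beta$ for the scores. We call this \emph{batch-adaptive clipping}, and ask how much of the theory of \cite{GN} carries over to it.

Clipping is biased, so exact stationarity cannot be expected for every ansatz. However, at an eigenfunction the local energy is constant, and the clipped update vanishes for every batch. This zero-variance property suggests that the bias is harmless once the ansatz contains the ground state. We show that it is not. The window shrinks together with the fluctuations, so bias and gradient vanish at the same rate, and the bias can be the larger of the two.

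\subsection{Contributions}
Our results concern the stochastic iteration with finite batches of independent samples and decreasing step sizes.

\subsubsection{Instability for the Hydrogen Atom}
The first example consists of two Slater-type orbitals. It has no nodes, and its gradient estimator has finite variance.

\begin{theorem}[Colloquial Version of Theorem \ref{thm:H}]
Consider the hydrogen atom and the ansatz $e^{-r}+te^{-19r}$, $|t|<1/2$. The only critical point of the energy is the exact ground state $t=0$, and unclipped VMC converges to it. With $\alpha=\beta=5$ and any $n\ge2000$, batch-adaptive clipping gives $|t|\to1/2$ almost surely from every initial value $t\neq0$. The same holds for energy clipping alone if $n$ is large enough.
\end{theorem}

This covers the values $(\alpha,\beta,n)=(5,5,2048)$ of \cite{GN}. The limiting energy error exceeds $5.8$ mHa, more than three times chemical accuracy.

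\subsubsection{Instability of Every Nonlinear Scale-Free Rule}
One might try to repair the rule by using the median, the standard deviation or a smooth clipping function. All these variants are \emph{scale-free} in the sense of Definition \ref{def:rule}, and none of them removes the instability.

\begin{theorem}[Colloquial Version of Theorem \ref{thm:all}]
Fix any nonlinear scale-free rule, any molecule with a ground state, and any $K>0$. There is a one-parameter Jastrow family whose only critical point is the ground state, and on which the energy error almost surely ends up at least $K$. Moreover, an essentially arbitrary ansatz can be made to fail by the same amount, with high probability, by adding one Jastrow parameter.
\end{theorem}

For batch-adaptive clipping with $n\ge3$ this applies exactly when $\alpha<n/2$. For $\alpha\ge n/2$ no local energy is ever clipped.

\subsubsection{The Sharp Error Floor}
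Our last result identifies the guarantee that does carry over.

\begin{theorem}[Colloquial Version of Theorem \ref{thm:floor}]
Under the assumptions of \cite{GN}, batch-adaptive clipping with $1\le\alpha\le\beta\le\infty$ reduces the averaged gradient norm to $O(\alpha^{-(p-1)/p})$. This order is attained for every $p\in(1,2]$ and all batch sizes above a constant multiple of $\alpha$, by a hydrogen ansatz containing the ground state.
\end{theorem}

Thus the multiplier takes the place of the batch size in the bound of \cite{GN}. At the moment thresholds $p=3/2$ and $p=5/4$ found there, the floor is $\alpha^{-1/3}$ and $\alpha^{-1/5}$.

\subsection{Related Work}
Heavy tails in VMC were analyzed by Trail \cite{Trail}. Convergence of unclipped VMC under stronger moment assumptions was proved in \cite{Abrahamsen}. Remedies other than clipping include regularization near the nodes \cite{Pathak} and blurred sampling \cite{Wan}. The convergence theorems of \cite{GN}, including the one for energy clipping in its Appendix B, use prescribed thresholds and are not contradicted by our results.

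It is well known in stochastic optimization that skewed noise can displace or reverse a clipped gradient. See \cite{Chen,Koloskova} for fixed thresholds, with tight error floors in \cite{Koloskova}, and \cite[Section 4.3.4]{Shulgin} for quantile thresholds. We use this idea. In those examples the noise is chosen freely and persists at the minimizer. In ours, it is generated by a Coulomb Hamiltonian and vanishes at the minimizer.

The closest negative result for VMC that we know is due to Jin \cite{Jin}. For a high-energy trial state with narrow edges, Jin proves that norm-clipped stochastic reconfiguration raises the energy during any fixed number of steps, with high probability, because the batches miss the edges. That effect disappears for large batches. The instability studied here is caused by clipping individual samples, persists for arbitrarily large batches, starts arbitrarily close to the ground state, and determines the almost sure long-time behavior.

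\subsection{Notation}
For a batch $x=(x_1,\dots,x_n)$ we write $\ol x=\frac1n\sum_ix_i$ and $\mad(x)=\ol{|x-\ol x|}=2\,\ol{(x-\ol x)_+}$. Operations under a bar act entrywise, and $x_\pm=\max\{\pm x,0\}$. The projection onto an interval $I$ is $\clip_I$, and $\E[Y;A]=\E[Y\1_A]$. We use atomic units, so $\mathcal H=-\frac12\Delta+\mathcal V$.

\subsection{Outline}
Section \ref{sec:H} treats the hydrogen atom, Section \ref{sec:all} general rules and molecules, and Section \ref{sec:floor} the error floor. In each case we estimate the mean update and then apply a lemma on one-dimensional stochastic iterations, proved in Appendix \ref{sec:app}.

\section{Instability for the Hydrogen Atom}\label{sec:H}
\subsection{Formulation of the Main Result}

\begin{setting}[Batch-Adaptive Clipping]\label{set:clip}
Let $n\ge2$, $\alpha\in(0,\infty)$ and $\beta\in(0,\infty]$. Given local energies $E_i$ and scores $W_i$, $i=1,\dots,n$, put
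\begin{align*}
 \tau&=\alpha\mad(E), & C_i&=\clip_{[-\tau,\tau]}(E_i-\ol E), & \Phi^\alpha_i(E)&=C_i-\ol C,\\
 T&=\ol{|W|}+\beta\mad(|W|), & \gamma_i&=\min\{1,T/|W_i|\}, & V_i&=\gamma_iW_i.
\end{align*}
Here $T=\infty$ if $\beta=\infty$, and $\gamma_i=1$ if $W_i=0$. The estimator and the iteration are
\begin{equation}\label{eq:G}
 G(E,W)=\frac1n\sum_{i=1}^n\Phi_i^\alpha(E)V_i,\qquad \theta_{m+1}=\theta_m-\eta_mG_m,
\end{equation}
where $G_m$ is evaluated on $n$ fresh independent samples at $\theta_m$. The unclipped estimator is $G^0=\ol{(E-\ol E)W}$, and $\E[G^0]=\frac{n-1}{2n}\nabla L$. Step sizes $\eta_m>0$ are \emph{admissible} if $\sum_m\eta_m=\infty$ and $\sum_m\eta_m^p<\infty$ for all $p>1$.
\end{setting}

This is the estimator of \cite[Section 5]{GN}, and the schedule $\eta_0/(1+m/m_0)$ used there is admissible. (The displayed formula for the score threshold in that section averages the $E_i$, evidently a misprint. We use the norms $|W_i|$.) The case $\beta=\infty$ is standard energy clipping.

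\begin{setting}[Jastrow Lines]\label{set:line}
Let $\psi_0$ be a real normalized ground state and $d\pi=\psi_0^2\,dx$. Let $F$ be a nonconstant Lipschitz function, symmetric in the electrons, with $|F|\le1$ and $F\psi_0\in H^2$. Put
\[
 \psi_\theta=(1+tF)\psi_0,\qquad t=t(\theta)=\tfrac12\tanh\theta .
\]
With $\mathcal AF=-\frac12\Delta F-\nabla\log|\psi_0|\cdot\nabla F$ and $t'=dt/d\theta$, we have
\begin{equation}\label{eq:hw}
 E=E_0+th,\quad W=t'w,\quad G(E,W)=tt'\,G(h,w),\qquad h=\frac{\mathcal AF}{1+tF},\quad w=\frac{F}{1+tF}.
\end{equation}
Integration by parts gives
\begin{equation}\label{eq:L}
 L=E_0+\frac{\mathcal Dt^2}{Z},\qquad \frac{dL}{dt}=\frac{2\mathcal Dt\,(1+t\int F\,d\pi)}{Z^2},
\end{equation}
where $\mathcal D=\frac12\int|\nabla F|^2d\pi=\int F\mathcal AF\,d\pi>0$ and $Z=\int(1+tF)^2d\pi$. In particular, $\theta=0$ is the only critical point of $L$.
\end{setting}

\begin{theorem}\label{thm:H}
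Assume Setting \ref{set:clip} with admissible step sizes and $\theta_1\ne0$. Let $\mathcal H=-\frac12\Delta-\frac1r$ on $\R^3$, where $r=|x|$, and let
\[
 \psi_\theta=e^{-r}+\tfrac12\tanh(\theta)\,e^{-19r}.
\]
There is an absolute constant $n_0$ such that, if either
\begin{enumerate}[label=(\alph*)]
\item $\alpha=\beta=5$ and $n\ge2000$, or
\item $\alpha=5$, $\beta=\infty$ and $n\ge n_0$,
\end{enumerate}
then almost surely $|\theta_m|\to\infty$ and $\liminf_mL(\theta_m)>E_0+0.0058$. With $G^0$ in place of $G$, almost surely $\theta_m\to0$ for every $n\ge2$.
\end{theorem}

\begin{remark}
The following heuristic, which is not used in the proof, explains the example. For a tight orbital $e^{-\zeta r}$ the mean absolute deviation is so small that clipping retains little more than the sign of $h$. With $z=(\zeta+1)r$, the mean of $G(h,w)$ for $\beta=\infty$ should then have the sign of $\int_0^\infty\operatorname{sign}(2-z)z^2e^{-z}dz=2(1-10e^{-2})$. This is negative because $e^2<10$.
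\end{remark}

\subsection{Proof of the Main Result}
Put $z=20r$ and $\delta=10^{-3}$. We are in Setting \ref{set:line}, and
\[
 d\pi=\tfrac\delta2z^2e^{-z/10}dz,\qquad F=e^{-0.9z},\qquad \mathcal AF=180g,\qquad g=(2/z-1)F.
\]
We drop the positive factor $180$ from $h$, so that $h=(2/z-1)w$. Expectations refer to the sampling law $(1+tF)^2d\pi/Z$. Let $S=\{2.1<z<5.2\}$.

\begin{lemma}\label{lem:table}
Let $|t|\le1/2$. On $S$ we have $h\le-3\delta$ and $9\delta\le w\le0.17$. Moreover, the following bounds hold in units of $\delta$.
\begin{center}
\begin{tabular}{lll}
\toprule
Quantity & Bound & Bound before division by $Z$\\
\midrule
$\Prob(z<2)$ & $\le1.51$ & $1.1485+0.3234+0.1066/4$\\
$\Prob(z<8)$ & $\le49$ & $47.43+1+0.1458/4$\\
$\Prob(S)$ & $\in[14,16]$ & $14.63\pm0.56$\\
$\E[w]$ & $\le1.08$ & $1+0.1458/2$\\
$\E[w;z<2]$ & $\le0.38$ & $0.3234+0.1066/2$\\
$\E[w;z<8]$ & $\ge0.91$ & $0.9862-0.1458/2$\\
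$\E[w;S]$ & $\ge0.52$ & $0.5408-0.0393/2$\\
$\E[h_+]$ & $\le0.342$ & $0.2707+0.1407/2$\\
$\E[h_-]$ & $\in[0.265,0.276]$ & $0.27067\pm0.0095/2$\\
$\E[h_-;z\ge8]$ & $\le0.011$ & $0.01074\cdot1.001$\\
$\E[w^2],\ \E[h_-^2]$ & $\le0.146,\ \le0.0033$ & $0.1458,\ 0.00327$\\
$\E[h_+w],\ \E[h_-w]$ & $\le0.141,\ \le0.01$ & $0.1407,\ 0.0095$\\
\bottomrule
\end{tabular}
\end{center}
\end{lemma}
\begin{proof}
The function $w$ decreases in $z$, with $w(2.1)\le0.17$, $w(3)\ge0.065$ and $w(5.2)\ge0.009$. Hence $-h\ge0.065/21$ on $(2.1,3]$ and $-h\ge0.009/3$ on $[3,5.2)$.

Let $Q(x)=e^{-x}(1+x+x^2/2)$ and $c_j=0.1+0.9j$. Direct integration gives
\begin{gather*}
 \int_{z>x}F^jd\pi=\delta c_j^{-3}Q(c_jx),\qquad \int_{z>x}g\,d\pi=-\tfrac\delta2x^2e^{-x},\qquad \int gF\,d\pi=\delta(1.9^{-2}-1.9^{-3}),\\
 \int g_-F\,d\pi=\delta e^{-3.8}(1.9^{-2}+1.9^{-3}),\qquad \int g_-^2\,d\pi=\delta e^{-3.8}\,1.9^{-3}.
\end{gather*}
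Each factor $h$ or $w$ cancels one factor $1+tF$ of the density. Expanding the remaining factors gives the last column. Finally, $Z=1+2t\delta+1.9^{-3}t^2\delta\in[0.999,1.0011]$.
\end{proof}

\begin{lemma}\label{lem:Hdrift}
In both cases of Theorem \ref{thm:H}, $\E[G(h,w)]\le-6\delta^3$ for all $|t|\le1/2$.
\end{lemma}
\begin{proof}
Write the window as $[-a,b]=[\ol h-5\mad(h),\ol h+5\mad(h)]$ and put
\[
 D_i=\clip_{[-a,b]}(h_i)-\clip_{[-a,b]}(0).
\]
Then $G(h,w)=\ol{D(V-\ol V)}$. The number $D_i$ lies between $0$ and $h_i$, and $D_i\le b_+$. Also $V_i=\min\{w_i,T\}$ and $0\le\ol V\le\ol w\le T$, so $(\ol w-V_i)_+=(\ol w-w_i)_+$. Let $k=\1_{\{z<2\}}$ be the indicator of $\{h>0\}$. Separating the samples by the sign of $h$, we obtain
\begin{equation}\label{eq:three}
 G(h,w)\le\underbrace{b_+\,\ol{kV}}_{\mathrm I}+\underbrace{\ol{h_-(\ol w-w)_+}}_{\mathrm{II}}-\underbrace{\ol{\1_S|D|(V-\ol w)_+}}_{\mathrm{III}}.
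\end{equation}
We first treat case (a), in which $1/n\le\delta/2$.

\emph{Term I.} Since $\mad(h)\le\ol{|h|}+|\ol h|=2\max\{\ol{h_+},\ol{h_-}\}$,
\begin{equation}\label{eq:b}
 b\le\max\{11\ol{h_+}-\ol{h_-},\ \ol{h_+}+9\ol{h_-}\}\le\ol v,\qquad v:=11h_++9h_-.
\end{equation}
Similarly $T\le11\ol w$, so $\mathrm I\le11\,\ol k\,\ol v\,\ol w$. By independence and nonnegativity,
\begin{align*}
 \E[\ol k\,\ol v\,\ol w]&\le\E[k]\E[v]\E[w]+\frac{\E[kv]\E[w]+\E[kw]\E[v]+\E[vw]\E[k]}n+\frac{\E[kvw]}{n^2}\\
 &\le\Big(1.51\cdot6.25\cdot1.08+\frac{3.77\cdot1.08+0.38\cdot6.25+1.65\cdot1.51}2+\frac{1.56}4\Big)\delta^3.
\end{align*}
The bracket is less than $15.06$. Hence $\E[\mathrm I]\le166\,\delta^3$.

\emph{Term II.} Let $\hat w$ be the average of $w_2,\dots,w_n$. It is independent of $z_1$, and $\E[\hat w^2]\le(1.08\delta)^2+0.146\delta/1999\le1.24\delta^2$. Moreover,
\[
 (\ol w-w_1)_+\le(\hat w-w_1)_+\le\min\{\hat w^2/(4w_1),\ \hat w\}.
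\]
We use the first bound for $z_1<8$, where $h_-\le\frac34w$, and the second for $z_1\ge8$. This gives
\[
 \E[\mathrm{II}]\le\tfrac3{16}\cdot1.24\cdot49\,\delta^3+1.08\cdot0.011\,\delta^2\le24\,\delta^3.
\]

\emph{Term III.} We need lower bounds on the thresholds. For $x\in\R^n$ and weights $\omega\in[0,1]^n$ with $\ol\omega=1/10$,
\begin{equation}\label{eq:weights}
 \ol x+5\mad(x)\ge\ol x+10\,\ol{\omega(x-\ol x)}=10\,\ol{\omega x}.
\end{equation}
Condition on $z_1\in S$, let $I=\{i\ge2:z_i<8\}$, and put
\[
 A=\frac{10}n\sum_{i\in I}(h_i)_-,\qquad A'=\frac{10}n\sum_{i\in I}w_i,\qquad R_0=\frac2n\sum_{i:\,z_i\ge8}(h_i)_-.
\]
Since $\E|I|\le0.049n$, Hoeffding's inequality shows that $\mathcal E=\{|I|\le n/10\}$ has probability at least $1-e^{-10}$. On $\mathcal E$ we have
\[
 a\ge A,\qquad T\ge A',\qquad b\ge-R_0.
\]
To see this, apply \eqref{eq:weights} to $x=-h$, $w$ and $h$, respectively. Put weight one on $\{i\in I:h_i<0\}$, on $I$ and on no index, respectively. Spread the remaining weight evenly over the indices with $z_i\ge8$, of which there are at least $n/2$.

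It follows that on $\mathcal E$ we have $|D_1|\ge2.5\delta-R_1$ and $V_1-\ol w\ge9\delta-R_2$, where
\[
 R_1=(2.5\delta-A)_++R_0,\qquad R_2=(9\delta-A')_++\ol w.
\]
Both are nonnegative. Therefore, on and off $\mathcal E$,
\begin{equation}\label{eq:prod}
 |D_1|(V_1-\ol w)_+\ge22.5\,\delta^2\1_{\mathcal E}-9\delta R_1-2.5\delta R_2.
\end{equation}
Lemma \ref{lem:table} gives $\E[A]\ge2.5\delta$, $\E[A']\ge9\delta$, $\operatorname{Var}A\le0.165\delta^2$ and $\operatorname{Var}A'\le7.3\delta^2$. Using $\E[(\E[Y]-Y)_+]\le\frac12\sqrt{\operatorname{Var}Y}$, we find
\[
 \E[R_1]\le(0.204+0.022)\delta\le0.23\delta,\qquad \E[R_2\mid z_1]\le(1.351+1.08+0.17/2)\delta\le2.52\delta.
\]
The conditional mean of \eqref{eq:prod} is thus at least $14\delta^2$, and $\E[\mathrm{III}]\ge14\delta^2\,\Prob(S)\ge196\,\delta^3$. As $166+24-196=-6$, case (a) follows.

\emph{Case (b).} Now $V=w$, and the bound $\E[\mathrm{II}]\le0.024\delta^2$ is unchanged. Since $\E[h^2]$ and $w$ are bounded, $a$, $b$ and $\ol w$ converge in $L^2$ to their population values as $n\to\infty$, uniformly in $t$. As $D_i$ is Lipschitz in $(a,b)$, we may insert these values in I and III at the cost of a uniform error $o(1)$.

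The population versions of \eqref{eq:weights} and \eqref{eq:b} give $a\ge10\,\E[h_-;z<8]\ge2.5\delta$ and $b\le3.5\delta$. Also $b=a+2\E[h]\in[0,a+0.16\delta]$. With $a_*=\min\{a,3\delta\}$ it follows that $b\le\frac76a_*$, and $|D|\ge a_*$ on $S$. Hence
\[
 \E[\mathrm I-\mathrm{III}]\le a_*\delta\big(\tfrac76\cdot0.38-0.52+1.08\cdot0.016\big)+o(1)\le-0.14\,\delta^2+o(1),
\]
which proves the claim for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:H}]
By \eqref{eq:hw}, the iteration has the form of Lemma \ref{lem:dyn} with $\lambda(\theta)=180\,tt'/\theta$ and $Y_m=G(h,w)$. The second moment of $Y_m$ is bounded because $w$ and $\E[h^2]$ are.

We check that almost surely no iterate is zero. At each point, $G(h,w)$ equals one of finitely many bilinear forms $\sum_{i,j}c_{ij}h_iw_j$, selected by the pattern of signs and clippings. Each form is real-analytic in $(z_1,\dots,z_n)\in(0,\infty)^n$ and tends to zero when all $z_i\to\infty$. It therefore takes a prescribed nonzero value only on a null set, as required.

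Lemmas \ref{lem:Hdrift} and \ref{lem:dyn}(i), with arbitrarily large $a$ in the latter, now give $|\theta_m|\to\infty$. Since $\mathcal D=180\delta(1.9^{-2}-1.9^{-3})>0.0236$, formula \eqref{eq:L} yields $\liminf L(\theta_m)-E_0\ge0.0059/1.0011>0.0058$.

For the unclipped estimator, $\E[G^0(h,w)]=\frac{n-1}{2nt}\frac{dL}{dt}$ is bounded below by a positive constant, again by \eqref{eq:L}. Lemma \ref{lem:dyn}(ii), with arbitrarily small $a$, gives $\theta_m\to0$.
\end{proof}

\section{Instability of Every Nonlinear Scale-Free Rule}\label{sec:all}
\subsection{Formulation of the Main Result}

\begin{definition}\label{def:rule}
A \emph{scale-free rule} is a continuous map $\Phi:\R^n\to\R^n$ that commutes with permutations of the coordinates and satisfies
\[
 \sum_i\Phi_i(x)=0,\qquad \Phi(\lambda x+c\1)=\lambda\Phi(x)\qquad\text{for all }x\in\R^n,\ \lambda,c\in\R.
\]
\end{definition}

Examples are the rules $\Phi_i=C_i-\ol C$ with $C_i=s\,\rho((x_i-\mu)/s)$. Here $\mu$ is the mean or median, $s$ is the mean absolute or root mean square deviation from $\mu$, and $\rho$ is any odd continuous function.

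\begin{remark}
For $n\ge3$, the rule $\Phi^\alpha$ is nonlinear if and only if $\alpha<n/2$. If $\alpha\ge n/2$, nothing is clipped, since $|x_i-\ol x|\le\frac n2\mad(x)$. Let $\alpha<n/2$. A linear scale-free rule has the form $\lambda(x-\ol x)$. The batch $(1,-1,0,\dots,0)$ would force $\lambda=2\alpha/n$. The batch $(1,0,\dots,0)$ would force $\lambda=\tau+\min\{1/n,\tau\}$ with $\tau=2\alpha(n-1)/n^2$, which is larger.
\end{remark}

\begin{setting}[Molecules and Base Ans\"atze]\label{set:mol}
Let $\mathcal H$ be the Born--Oppenheimer Hamiltonian of a molecule with $N\ge1$ electrons, acting on antisymmetric functions on $\R^{3N}$. We consider two situations.
\begin{enumerate}[label=(\alph*)]
\item $\mathcal H$ has a real normalized ground state $\psi_0$. Let $\Omega_0$ be the open set of collision-free configurations at which $\psi_0\ne0$. By elliptic regularity, $\psi_0$ is smooth there.
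\item $\Theta\subset\R^P$ is compact and $(\phi_\vartheta)_{\vartheta\in\Theta}$ is a real antisymmetric ansatz. The map $\vartheta\mapsto(\phi_\vartheta,\nabla_\vartheta\phi_\vartheta)\in H^2\times(L^2)^P$ is continuous, and for each $\vartheta$ both $\phi_\vartheta$ and $\nabla_\vartheta\phi_\vartheta$ are nonzero almost everywhere. Let $\Omega_0=\R^{3N}$.
\end{enumerate}
\end{setting}

\begin{theorem}\label{thm:all}
Assume Setting \ref{set:clip} with admissible step sizes and with $\Phi^\alpha$ replaced by a nonlinear scale-free rule $\Phi$. Let $K>0$ and $\varepsilon\in(0,1)$. In each situation of Setting \ref{set:mol} there is a symmetric $F\in C_c^\infty(\Omega_0)$ with $|F|\le\varepsilon$ and the corresponding property below.
\begin{enumerate}[label=(\alph*)]
\item Let $\psi_\theta=(1+t(\theta)F)\psi_0$. If $\sup_m\eta_m$ is small enough, then for every $\theta_1\ne0$, almost surely $\liminf_mL(\theta_m)\ge E_0+K$.
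\item Let $\psi_{\vartheta,\theta}=(1+t(\theta)F)\phi_\vartheta$. Update $\theta$ with the $\theta$-component of $G$, and choose $\vartheta_m\in\Theta$ in any way from the past. There is $\theta_1$ with $\sup_\vartheta\|\psi_{\vartheta,\theta_1}-\phi_\vartheta\|_{H^1}\le\varepsilon$ such that, if $\sum_m\eta_m^2$ is small enough, then $\liminf_mL(\vartheta_m,\theta_m)\ge E_0+K$ with probability at least $1-\varepsilon$.
\end{enumerate}
\end{theorem}

In (a), both $E$ and $W$ are bounded. Unclipped VMC with small admissible steps converges to the ground state on the same family, by \eqref{eq:L} and Lemma \ref{lem:dyn}(ii).

\subsection{Proof of the Main Result}
We first show that a nonlinear rule distinguishes between some two noise distributions of mean zero. We then realize these distributions as the kinetic energy of a small, rapidly oscillating Jastrow factor. Throughout, $U_1,\dots,U_n$ are independent and uniform on $[0,1]$.

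\begin{lemma}\label{lem:noise}
Let $\Phi$ be a nonlinear scale-free rule. There are smooth $1$-periodic functions $g_0,g_1$ of mean zero such that, for $s\in\{0,1\}^n$ with $s_1=1$,
\[
 \Xi(s):=\E\big[\Phi_1(g_{s_1}(U_1),\dots,g_{s_n}(U_n))\big]
\]
is zero if $s=(1,\dots,1)$ and negative otherwise.
\end{lemma}
\begin{proof}
We claim that there are centered, finitely supported laws $\nu,\nu'$ with
\[
 \kappa:=\int\Phi_1\,d(\nu'\otimes\nu^{\otimes(n-1)})\ne0.
\]
Suppose not. Fix $\nu$ and put $\varphi(x)=\int\Phi_1(x,\cdot)\,d\nu^{\otimes(n-1)}$. Taking $\nu'=\delta_0$ gives $\varphi(0)=0$. Taking $\nu'$ supported on two points $x'<0<x$ gives $\varphi(x)/x=\varphi(x')/x'$. Hence $\varphi(x)=\lambda x$. Letting $x\to\infty$ and using homogeneity shows that $\lambda=\Phi_1(1,0,\dots,0)$, which does not depend on $\nu$.

By shift invariance, for fixed $x$ the symmetric function
\[
 R(y_2,\dots,y_n)=\Phi_1(x,y_2,\dots,y_n)-\lambda\Big(x-\frac{y_2+\dots+y_n}{n-1}\Big)
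\]
therefore has integral zero against $\nu^{\otimes(n-1)}$ for every finitely supported law $\nu$, centered or not. We now use the polarization argument of Halmos \cite{Halmos}. For $\nu=\sum_i\omega_i\delta_{y_i}$ the integral is a homogeneous polynomial in $\omega$. It vanishes on the simplex, hence identically, and its coefficient of $\omega_2\cdots\omega_n$ is $(n-1)!\,R(y)$. So $R=0$ and $\Phi$ is linear, a contradiction.

Reflecting both laws if necessary, we may assume $\kappa<0$. By symmetry and $\sum_i\Phi_i=0$, the mean of $\Phi_1$ vanishes for identically distributed independent arguments. For the same reason it equals $-\kappa/(n-1)$ if one argument other than the first has law $\nu'$ and the rest have law $\nu$. Put $\nu_0=\nu$ and $\nu_1=(1-\epsilon)\nu+\epsilon\nu'$. If $s_1=1$ and $s$ has $j<n$ ones, then
\[
 \int\Phi_1\,d(\nu_{s_1}\otimes\dots\otimes\nu_{s_n})=\epsilon\kappa\,\frac{n-j}{n-1}+O(\epsilon^2)<0
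\]
for small $\epsilon>0$. Realize $\nu_0,\nu_1$ as the laws of periodic step functions and mollify them. This preserves their means and, by bounded convergence, the finitely many strict inequalities.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
In case (a), let $\Theta$ be a point and $\phi_\vartheta=\psi_0$. Let $\pi_\vartheta$ be the probability measure with density proportional to $\phi_\vartheta^2$. These densities form a compact subset of $L^1$.

\emph{Step 1: the limiting model.} Choose a ball $B$ about the origin with $\inf_\vartheta\pi_\vartheta(B)\pi_\vartheta(B^c)>0$. For $\varsigma>0$, choose symmetric $\chi_0,\chi_1\in C_c^\infty(\Omega_0;[0,1])$ that agree with $\1_{B^c},\1_B$ outside a set of $\pi_\vartheta$-measure at most $\varsigma$, for all $\vartheta$. Put
\[
 \xi(x,y)=\chi_0(x)g_0(y)+\chi_1(x)g_1(y).
\]
Let $X_1,\dots,X_n\sim\pi_\vartheta$ be independent of each other and of the $U_i$. Let $\gamma=\gamma(X_1,\dots,X_n)$ be any measurable function with values in $[1/n,1]$. Conditioning on the $X_i$ and applying Lemma \ref{lem:noise} with $s_i=\1_B(X_i)$ gives
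\begin{equation}\label{eq:limit}
 \E\big[\Phi_1\big((\xi(X_i,U_i))_i\big)\,\gamma\,\chi_1(X_1)\big]\le-c_0\,\pi_\vartheta(B)\pi_\vartheta(B^c)+C_0\varsigma,
\end{equation}
where $c_0,C_0>0$ depend only on $\Phi$, $g_0$ and $g_1$. Fix $\varsigma$ so small that the right side is at most $-2c$, for some $c>0$ and all $\vartheta$.

\emph{Step 2: the Jastrow factor.} Since $g_j$ has mean zero, there is a periodic $H_j$ with $-\frac12H_j''=g_j$. The function $\ell(x)=N^{-1/2}\sum_{i=1}^Nx_{i,1}$ is symmetric and $|\nabla\ell|=1$. We will take $F=F_k$ for large $k$, where
\[
 F_k=k^{-1/4}\chi_1+k^{-1/2}\big(\chi_0H_0(k\ell)+\chi_1H_1(k\ell)\big).
\]
Uniformly on $\R^{3N}$,
\begin{equation}\label{eq:Fk}
\begin{gathered}
 k^{1/4}F_k=\chi_1+O(k^{-1/4}),\qquad \nabla F_k=k^{1/2}\sum_j\chi_jH_j'(k\ell)\nabla\ell+O(1),\\
 -\tfrac12\Delta F_k=k^{3/2}\xi(\cdot,k\ell)+O(k^{1/2}).
\end{gathered}
\end{equation}
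The local energy of $(1+tF_k)\phi_\vartheta$ is
\[
 E=\frac{\mathcal H\phi_\vartheta}{\phi_\vartheta}-\frac{t}{1+tF_k}\Big(\frac12\Delta F_k+\nabla F_k\cdot\frac{\nabla\phi_\vartheta}{\phi_\vartheta}\Big).
\]
Call $t$ \emph{allowed} if $t\ne0$ in case (a), and if $|t|\ge1/(8k)$ in case (b). The function $\mathcal H\phi_\vartheta/\phi_\vartheta-E_0$ vanishes in case (a) and is bounded in $L^2(\pi_\vartheta)$ in case (b). The function $\nabla\phi_\vartheta/\phi_\vartheta$ is bounded in $L^2(\pi_\vartheta)$ in both cases. So, uniformly in $\vartheta$ and allowed $t$,
\begin{equation}\label{eq:happrox}
 h:=\frac{E-E_0}{tk^{3/2}}=\xi(\cdot,k\ell)+O_{L^2(\pi_\vartheta)}(k^{-1/4}),\qquad w:=\frac{k^{1/4}F_k}{1+tF_k}=\chi_1+O(k^{-1/4}).
\end{equation}
The sampling law has density $1+O(k^{-1/4})$ with respect to $\pi_\vartheta$. The $\theta$-component of $G$ equals $k^{5/4}tt'Y$, where $Y=\frac1n\sum_i\Phi_i(h)\gamma_iw_i$. Since $\Phi$ grows at most linearly, $\E[Y^2]$ is bounded.

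\emph{Step 3: the mean update.} We claim that $\E[Y]=\E[\Phi_1(h)\gamma_1w_1]\le-c$ for all large $k$, all $\vartheta$ and all allowed $t$. Otherwise there is a sequence of counterexamples with $k\to\infty$ and $\vartheta_k\to\vartheta$. Along it we make four replacements, each of which changes the expectation by $o(1)$.

First, replace $h_i$ by $\xi(X_i,k\ell(X_i))$. This is justified by \eqref{eq:happrox}, since $\Phi$ is uniformly continuous on bounded sets and grows at most linearly. The integrand is now bounded. Second, replace the sampling law by $\pi_\vartheta$, to which it converges in total variation.

Third, replace $\gamma_1w_1$ by its limit in probability $\gamma\chi_1(X_1)$. In case (a), $\gamma$ is the first clipping factor for the scores $\chi_1(X_i)$, because $W\mapsto V$ is continuous and homogeneous. In case (b), the full scores converge in probability to $((\nabla_\vartheta\phi_\vartheta/\phi_\vartheta)(X_i),0)$, and $\gamma$ is the first clipping factor for these. Here we use that $\gamma_1$ is continuous where $W_1\ne0$. In both cases $\gamma\ge1/n$, since $T\ge|W_1|/n$.

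Fourth, replace the phases $k\ell(X_i)$ by the $U_i$. The integrand is bounded, measurable in the $X_i$, and continuous and periodic in the phases. For trigonometric polynomials in the phases the replacement follows from the Riemann--Lebesgue lemma, and Fej\'er approximation gives the general case. By \eqref{eq:limit}, $\limsup\E[Y]\le-2c$, a contradiction.

\emph{Step 4: the energy.} By \eqref{eq:Fk}, the same averaging argument and compactness,
\[
 k^{-1}\int|\nabla F_k|^2d\pi_\vartheta\longrightarrow\E\Big[\Big(\sum_j\chi_j(X_1)H_j'(U_1)\Big)^2\Big]
\]
uniformly in $\vartheta$. The limit is continuous in $\vartheta$. It is positive, because otherwise $\xi(X_1,\cdot)=0$ almost surely, contrary to \eqref{eq:limit}. Hardy's inequality gives the form bound $\mathcal H\ge-\frac14\Delta-C$, and
\[
 \|\nabla((1+tF_k)\phi_\vartheta)\|_{L^2}\ge|t|\,\|\phi_\vartheta\nabla F_k\|_{L^2}-2\|\nabla\phi_\vartheta\|_{L^2}.
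\]
Hence, for large $k$, we have $L\ge E_0+K$ for all $\vartheta$ and all $|t|\ge1/4$.

\emph{Step 5: the iterates.} Fix a large $k$. It remains to show that $|\theta_m|\to\infty$, for which we use Lemma \ref{lem:dyn} with $\lambda=k^{5/4}tt'/\theta$. In case (a), $\mathcal AF_k$ and hence $Y$ are bounded. For small steps no iterate is zero, and part (i) applies with every $a$. In case (b), take $\theta_1=1/k$. Then $\|t(\theta_1)F_k\|_{C^1}=O(k^{-1/2})$, which gives the $H^1$ bound. Moreover $t(\theta)$ is allowed whenever $|\theta|\ge\theta_1/2$, so part (iii) applies.
\end{proof}

\section{The Sharp Error Floor}\label{sec:floor}
In Theorem \ref{thm:all} the moments of the local energy grow with $K$. We now keep the moment bounds fixed and determine how the worst-case error depends on $\alpha$.

\subsection{Formulation of the Main Result}
We use the assumptions of \cite[Assumptions 4.2]{GN}.

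\begin{assumptions}\label{ass}
The identities \eqref{eq:rep} hold, and $\nabla L$ is Lipschitz on $\R^P$. There are $p\in(1,2]$ and $u,\sigma>0$ such that, for all $\theta$,
\[
 \E[E^2]\le\sigma^2,\qquad \E[|W|^2]\le\sigma^2,\qquad \E[|EW|^p]\le u^p.
\]
\end{assumptions}

\begin{theorem}\label{thm:floor}
Assume Setting \ref{set:clip} with admissible step sizes and $1\le\alpha\le\beta\le\infty$.
\begin{enumerate}[label=(\alph*)]
\item Under Assumptions \ref{ass}, for every $n\ge2$, almost surely
\[
 \limsup_{M\to\infty}\frac{\sum_{m\le M}\eta_m|\nabla L(\theta_m)|^2}{\sum_{m\le M}\eta_m}\le32(u+2\sigma^2)^2\,\alpha^{-\frac{2(p-1)}p}.
\]
\item There are absolute constants $u,\sigma,K,c>0$ with the following property. For every $p\in(1,2]$ and $\alpha\ge1$ there is a one-parameter ansatz for the hydrogen atom that satisfies Assumptions \ref{ass} and whose only critical point, $\theta=0$, is the exact ground state. For this ansatz, if $n\ge K\alpha$, $\theta_1\ne0$ and $\sup_m\eta_m$ is small enough, then almost surely
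\[
 \liminf_{m\to\infty}|\nabla L(\theta_m)|^2\ge c\,\alpha^{-\frac{2(p-1)}p}.
\]
\end{enumerate}
\end{theorem}

Like the batch-size term in \cite[Theorem 4.5]{GN}, the bound in (a) does not involve the Lipschitz constant of $\nabla L$. In (b), that constant and the bound on the step sizes may depend on $p$ and $\alpha$.

\subsection{Proof of the Upper Bound}
\begin{proof}[Proof of Theorem \ref{thm:floor}(a)]
Let $I$ be the set of samples whose energy or score is clipped. By Markov's inequality within the batch, $|I|/n\le2/\alpha$. Since $C_i$ and $\gamma_iC_i$ lie between $0$ and $E_i-\ol E$, H\"older's inequality gives
\begin{align*}
 |G-G^0|&\le\ol{\1_I|E-\ol E|\,|W|}+\ol{\1_I|E-\ol E|}\cdot\ol{|W|}\\
 &\le(2/\alpha)^{1-1/p}\big(\ol{|EW|^p}\big)^{1/p}+2(2/\alpha)^{1/2}\big(\ol{E^2}\big)^{1/2}\big(\ol{|W|^2}\big)^{1/2}.
\end{align*}
Hence $\E|G-G^0|\le b:=\sqrt2(u+2\sigma^2)\alpha^{-(p-1)/p}$, and
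\begin{equation}\label{eq:descent}
 \langle\nabla L,\E[G]\rangle\ge\tfrac14|\nabla L|^2-b|\nabla L|\ge\tfrac18|\nabla L|^2-2b^2.
\end{equation}

The thresholds grow with the outliers, so $G$ need not have finite variance. However, $|G|$ is at most a constant times $\sum_{i,j}|E_i||W_j|$, so $\E[|G|^p]$ is bounded. Therefore $\sum_m|\eta_mG_m|^p$, and with it $\sum_m|\eta_mG_m|^2$, is almost surely finite.

Next, $|\nabla L|\le2\sigma^2$. The inequality $\E|\sum_md_m|^p\le2\sum_m\E|d_m|^p$ for martingale differences \cite{BE} shows that
\[
 \sum_m\eta_m\big\langle\nabla L(\theta_m),\,G_m-\E[G_m\mid\theta_m]\big\rangle
\]
is bounded in $L^p$, so it converges almost surely. If $C$ is the Lipschitz constant of $\nabla L$, then
\[
 L(\theta_{m+1})\le L(\theta_m)-\eta_m\langle\nabla L(\theta_m),G_m\rangle+\tfrac C2|\eta_mG_m|^2.
\]
Summing, and using $|L|\le\sigma$ and \eqref{eq:descent}, we see that $\sum_{m\le M}\eta_m(|\nabla L(\theta_m)|^2-16b^2)$ is almost surely bounded above. Divide by $\sum_{m\le M}\eta_m$ to conclude.
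\end{proof}

\subsection{Proof of the Lower Bound}
If the local energy fluctuates only on a set of probability much less than $1/\alpha$, clipping reduces it to its sign. The next lemma makes this precise, uniformly in all parameters.

\begin{lemma}\label{lem:count}
Let $\alpha,\beta,M\ge1$. Let $(h,w)$ be a pair of real random variables, and let $B'\subset B$ be events with $q=\Prob(B)$ and $\Prob(B\setminus B')\le10^{-4}q$. Suppose that
\[
 h=w=0\ \text{ off }B,\qquad |h|\le M,\ 0\le w\le48\ \text{ on }B,\qquad h\le-1,\ w\ge1\ \text{ on }B'.
\]
There is $K_0$, depending only on $M$, such that $8M\alpha q\le1$ and $nq\ge K_0$ imply
\[
 \E[G(h,w)]\le-\Lambda/128,\qquad \Lambda:=\alpha q^2\min\{1,\beta q\}.
\]
\end{lemma}
\begin{proof}
Let $x$ and $x'$ be the fractions of the batch in $B$ and $B'$. By Chebyshev's inequality, the event
\[
 \mathcal E=\{q/2\le x'\le x\le2q,\quad x-x'\le2\cdot10^{-4}q\}
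\]
fails with probability $O(1/(nq))$.

On $\mathcal E$ we have $x\le1/4$. Pairing each sample in $B'$ with a different sample outside $B$ shows that $\mad(h),\mad(w)\ge x'$. Therefore
\[
 \alpha q/2\le\tau\le2M\alpha x\le1/2,\qquad v:=\min\{1,T\}\ge\tfrac12\min\{1,\beta q\}.
\]
All samples outside $B$ deviate from the mean by $-\ol h$. Hence $\mad(h)\ge2(1-x)|\ol h|$, and so $|\ol h|\le\frac23\tau$. It follows that $C_i=-\tau$ on $B'$ and $C_i\ge-\frac23\tau$ off $B$, whence $\ol C\ge-\frac34\tau$. Thus $\Phi_i^\alpha\le-\tau/4$ and $V_i\ge v$ on $B'$. On $B$ we have $\Phi^\alpha_i\le2\tau$ and $0\le V_i\le48v$, and off $B$ we have $V_i=0$. Consequently, on $\mathcal E$,
\[
 G(h,w)\le\tau v\big(-x'/4+96(x-x')\big)\le-\tau vq/16\le-\Lambda/64.
\]

For every batch, $\tau\le2M\alpha x$ and $V_i\le144\min\{1,\beta x\}$ on $B$, so $|G|\le576M\Lambda\max\{1,x/q\}^3$. The sixth moment of $x/q$ is bounded by an absolute constant when $nq\ge1$. By the Cauchy--Schwarz inequality, $\E[|G|;\mathcal E^c]=O(M\Lambda(nq)^{-1/2})$. The claim follows for large $nq$.
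\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:floor}(b)]
We place a bump in a thin shell of probability of order $1/\alpha$. Its top is convex when the bump is low and concave when it is high.

\emph{Step 1: the ansatz.} We fix two small absolute constants, first $\varsigma\le10^{-6}$ and then $\kappa$. Let $\chi\in C_c^\infty((-1,1);[0,1])$ equal one on $[-1+\varsigma,1-\varsigma]$. Put
\[
 q_0=\kappa/\alpha,\qquad \ell=q_0^{1/4}\le\tfrac14,\qquad \omega=q_0^{1/2-1/p},\qquad y=(r-R)/\ell.
\]
Here $R\ge2$ is chosen so that $B=\{|y|<1\}$ has probability $q_0$ under $d\pi=4r^2e^{-2r}dr$. This is possible for small $\kappa$, since $\pi(B)$ is of order $\ell$ at $R=2$ and tends to zero as $R\to\infty$. Let $B'=\{|y|<1-\varsigma\}$ and
\[
 \psi_\theta=(1+J)e^{-r},\qquad J=t\chi(y)\big(1+(\tfrac1{16}-t^2)y^2\big),\qquad t=\tfrac12\tanh(\omega\theta).
\]
Then $\frac13\le1+J\le2$ and $\frac14\chi\le\partial_tJ\le2\chi$. The density of $\pi$ varies by a factor of at most $e$ on $B$, so the sampling density varies by a factor of at most $36e<100$. Hence $\Prob(B\setminus B')\le10^{-4}\Prob(B)$. Also $q_0/36\le\Prob(B)\le36q_0$.

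\emph{Step 2: the iterates.} We have $E-E_0=\mathcal AJ/(1+J)$, where
\[
 \mathcal AJ=-\frac1{2\ell^2}\big(\partial_y^2J+2\ell(1/r-1)\partial_yJ\big).
\]
Put $h=100\ell^2(E-E_0)/t$ and $w=8\partial_tJ/(1+J)$, so that $G(E,W)=tt'G(h,w)/(800\ell^2)$. Both $h$ and $w$ vanish off $B$. Moreover $\chi\le w\le48\chi$ and $|h|\le M$, where $M\ge1$ depends only on $\chi$. On $B'$,
\[
 h=-100\big(\tfrac1{16}-t^2\big)\frac{1+2\ell(1/r-1)y}{1+J},
\]
and the fraction is at least $1/4$. So $h\le-1$ on $B'$ if $|t|\le1/8$, and $h\ge1$ on $B'$ if $|t|\ge3/8$.

Take $\kappa\le1/(288M)$ and $K=36K_0/\kappa$. For $n\ge K\alpha$, Lemma \ref{lem:count} applies to $h$ in the first range of $t$ and to $-h$ in the second. Thus $\E[G(h,w)]$ is uniformly negative for $|t|\le1/8$ and uniformly positive for $|t|\ge3/8$. Since $G(h,w)$ is bounded, no iterate is zero if the steps are small. By Lemma \ref{lem:dyn}(i) and (ii), almost surely all limit points of $|t(\theta_m)|$ lie in $[1/8,3/8]$.

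\emph{Step 3: the true gradient.} Integration by parts gives $L-E_0=\mathcal D(t)/Z(t)$, where
\[
 \mathcal D(t)=\frac1{2\ell^2}\int(\partial_yJ)^2d\pi,\qquad Z(t)=\int(1+J)^2d\pi.
\]
In the product $t^{-1}\partial_yJ\,\partial_t\partial_yJ$, the coefficient of $\chi'^2$ is at least $\frac{13}{16}\cdot\frac5{16}>\frac14$. The other terms are $O(1+|\chi'|)$ with an absolute constant. The product is therefore at least $\frac18\chi'^2-C_1$, with $C_1$ independent of $\chi$. Since $\int\chi'^2dy\ge2/\varsigma$, for small $\varsigma$ we obtain
\[
 \frac{\mathcal D'(t)}t\ge\frac{q_0}{\ell^2}\Big(\frac1{8e\varsigma}-C_1\Big)\ge q_0^{1/2}.
\]
With $\chi$ now fixed, $\mathcal D(t)=O(t^2q_0^{1/2})$ and $|Z-1|+|Z'|=O(q_0)$. Hence $t^{-1}dL/dt\ge\frac12q_0^{1/2}$ for small $\kappa$, and $\theta=0$ is the only critical point. As $t'=\frac\omega2(1-4t^2)$, for $1/8\le|t|\le3/8$ we get
\[
 |\nabla L(\theta)|\ge\frac{\omega q_0^{1/2}}{80}=\frac{q_0^{1-1/p}}{80}\ge\frac{\sqrt\kappa}{80}\,\alpha^{-\frac{p-1}p}.
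\]

\emph{Step 4: the assumptions.} With an absolute constant $C$,
\[
 |E-E_0|\le Cq_0^{-1/2}\1_B,\qquad |W|\le C\omega\1_B\le Cq_0^{-1/2}\1_B,\qquad |EW|\le Cq_0^{-1/p}\1_B.
\]
Since $\Prob(B)\le36q_0$, the three moment bounds hold with absolute $u$ and $\sigma$. Finally, $L$ is a smooth function of $t\in[-\frac12,\frac12]$, so $\nabla L$ is Lipschitz in $\theta$.
\end{proof}

\section{Conclusion}
The zero-variance property makes an exact ground state a fixed point of batch-adaptive clipping, but does not make it stable. Stability already fails for two Slater-type orbitals, and no nonlinear scale-free rule restores it in general. Under the assumptions of \cite{GN}, the best possible guarantee for batch-adaptive clipping is a gradient floor of order $\alpha^{-(p-1)/p}$. Lowering it requires a wider window, since a larger batch does not suffice.

These are worst-case results for independent samples and gradient steps. They do not show that a particular trained network is affected, and they do not cover Markov chain sampling or matrix preconditioners such as KFAC. Whether the instability occurs for standard architectures with such preconditioners remains open.

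\appendix
\section{Additional Technical Results}\label{sec:app}
The following is a standard stochastic approximation argument, applied to $\log|\theta_m|$.

\begin{lemma}\label{lem:dyn}
Let $(\eta_m)$ be admissible, let $\lambda:\R\to(0,\infty)$ be bounded and continuous, and let
\[
 \theta_{m+1}=\theta_m\big(1-\eta_m\lambda(\theta_m)Y_m\big),\qquad\theta_1\ne0.
\]
Write $\E_m$ for the expectation given the history before $Y_m$ is drawn, and put $y_m=\E_m[Y_m]$. Let $a,c,M\in(0,\infty)$. For (i) and (ii), assume that $\E_m[Y_m^2]\le M$ for all $m$ and that almost surely no iterate is zero.
\begin{enumerate}[label=(\roman*)]
\item If $y_m\le-c$ whenever $|\theta_m|\le a$, then $\liminf|\theta_m|\ge a$ almost surely.
\item If $y_m\ge c$ whenever $|\theta_m|\ge a$, then $\limsup|\theta_m|\le a$ almost surely.
\item If $y_m\le-c$ and $\E_m[Y_m^2]\le M$ whenever $|\theta_m|\ge|\theta_1|/2$, then $|\theta_m|\to\infty$ with probability at least $1-20M\|\lambda\|_\infty^2\sum_m\eta_m^2$.
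\end{enumerate}
\end{lemma}
\begin{proof}
Put $x_m=\eta_m\lambda(\theta_m)Y_m$ and $z_m=\log|\theta_m|$. In (i) and (ii), almost surely $\sum_mx_m^2<\infty$ and the $L^2$-bounded martingale $\sum_m(x_m-\E_m[x_m])$ converges. Since $|\log(1-x)+x|\le x^2$ for $|x|\le1/2$,
\begin{equation}\label{eq:log}
 z_{m+1}=z_m-\eta_m\lambda(\theta_m)y_m+r_m,
\end{equation}
where $\sum_mr_m$ converges. Also $z_{m+1}-z_m\to0$.

(i) If $|\theta_m|\le a$ for all large $m$, then $\lambda(\theta_m)$ is bounded below and \eqref{eq:log} gives $z_m\to\infty$, which is impossible. So $z_m>\log a$ infinitely often. During an excursion below $\log a$ the drift in \eqref{eq:log} is nonnegative. The depth of the excursion is therefore bounded by its first step plus a segment of the series $\sum r_m$. Both tend to zero.

(ii) If $|\theta_m|\ge a$ for all large $m$, then \eqref{eq:log} shows that $z_m$ is bounded above. So $\lambda(\theta_m)$ is bounded below and $z_m\to-\infty$, which is impossible. Excursions above $\log a$ are controlled as in (i).

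(iii) Replace $Y_m$ by zero from the first time at which $|\theta_m|<|\theta_1|/2$. By the inequalities of Markov and Doob, with the stated probability $\sum_mx_m^2\le1/4$ and the martingale converges and stays in $[-1/4,1/4]$. On this event \eqref{eq:log} holds with nonnegative drift, and all partial sums of the $r_m$ are at least $-1/2>-\log2$. Hence the replacement never occurs, and $z_m$ is the sum of a nondecreasing and a convergent sequence. A finite limit would keep $\lambda(\theta_m)$ bounded below, contradicting $\sum_m\eta_m=\infty$.
\end{proof}

\end{document}
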